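# Learning Heteroskedastic Designs at Any Variance Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficient linear experiment favors quiet measurements, and these must be found when the noise is unknown. We study $K$ arms in $\mathbb R^d$ whose Gaussian responses have variance $x^\top\Sigma x$ for an unknown $\Sigma$. The existing guarantee for best-arm identification in this model adds $O(\kappa^2d^2\log(K/\delta))$ observations to the known-variance budget, where $\kappa$ is the ratio of the largest variance to the smallest. We remove the dependence on $\kappa$. A polynomial-time procedure estimates all $K$ variances to relative error $\varepsilon$ from $O(d^2\varepsilon^{-2}\log(K/\delta))$ observations. We prove that an additive cost of $\Omega(d^2\log K)$ is unavoidable for identification whenever $K\ge d^3$. If every direction must be learned, the ratio does matter. With $m\le d/8$ adaptive projections per sample, relative covariance estimation takes $\Theta(d^3m^{-2}(\log\kappa+\varepsilon^{-2}))$ samples.

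## 1 Introduction

Measurements in a linear experiment can differ in precision by many orders of magnitude. When the variances are known, each measurement is divided by its standard deviation and ordinary design theory applies. Otherwise, part of the budget goes to learning them. We study that cost when the variance is a quadratic form in the measurement vector, as it is whenever the regression coefficients vary randomly between trials.

Weltz et al. (2023) formulated best-arm identification in this model. Their method estimates every variance to a common additive error and then runs a weighted design. Because the error must fall below the smallest variance, the first stage takes order $\kappa^2d^2\log(K/\delta)$ observations. Estimating each arm separately avoids $\kappa$ but takes order $K\log(K/\delta)$. The first bound is weakest where weighting helps most, and the second makes no use of the dimension.

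These bounds leave open whether a cost polynomial in $d$ and $\log K$ suffices at every variance ratio. A quiet arm may have a variance that is a small difference between large variances, so measurements at other arms can say almost nothing about it. Indeed, a fixed design needs $\Omega(K)$ observations even when $d=2$.

We show that an adaptive design needs only $O(d^2\log(K/\delta))$ additional observations, with no prior bounds on the variances. Each round estimates the variances that it can support and leaves the others unresolved. Unresolved arms are sampled more often in later rounds. We also construct instances whose known-variance complexity is $O(d)$, on which any procedure needs $\Omega(d^2\log K)$ observations. At constant confidence and $K\ge d^3$, the worst-case additive price of unknown variances is therefore $\Theta(d^2\log K)$. Finally, we determine the minimax cost of learning the entire covariance to relative accuracy. That lower bound uses a matrix Hardy inequality to limit the growth of posterior Fisher information.

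## 2 Related work

Soare et al. (2014) and Fiez et al. (2019) developed optimal designs for linear and transductive best-arm identification. Weltz et al. (2023) added an unknown quadratic variance, and theirs is the best previous bound we know that exploits this structure. We keep their model and the elimination scheme of Fiez et al., and replace the variance stage. Antos et al. (2010) and Fontaine et al. (2021) learn a separate variance for each arm. Chaudhuri et al. (2017) and Baby et al. (2023) treat rank-one variance models with Gaussian covariates. Zhao et al. (2026) study heteroskedastic linear bandits in which the variances are observed.

Azizyan et al. (2018) estimate a covariance to additive error from random $m$-dimensional projections. Blanchard et al. (2026) prove a query lower bound for a covariance problem arising in bandit PCA. Our covariance theorem concerns relative error and its growth with the condition number. Its upper bound adapts the recursive preconditioning of Kamath et al. (2019), and the main new part is the matching lower bound. That argument is related to the van Trees inequality (Gill and Levit, 1995) and uses the vector field behind the shrinkage estimator of Efron and Morris (1972).

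Several other ingredients have precedents. Carroll and Cline (1988) analyze least squares with weights estimated by replication. The leave-one-out bound on leverage is the one used by Cohen et al. (2015). Reweighting unresolved points follows Clarkson (1995) and the boosting of partial learners in Kane et al. (2017) and Hopkins et al. (2020). Ahadi and Paynabar (2026) use chi-square pivots and an unresolved output for replicated Gaussian projections, as our single-round rule does. Our finite lower bound uses the incoherent vectors of DeVore (2007).

## 3 Model and objective

Let $\mathcal X\subset\mathbb R^d$ contain $K\ge2$ arms. At each step the learner chooses an arm $x$, possibly using earlier responses, and receives a fresh draw

$$y\sim\mathcal N(x^\top\theta,\,v_x),\qquad v_x=x^\top\Sigma x>0 .$$

Both $\theta$ and $\Sigma\succeq0$ are unknown. The variance ratio is $\kappa=\max_xv_x/\min_xv_x$.

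With $\varphi(x)=\operatorname{vec}(xx^\top)$, the variance is linear in $\varphi(x)$. Put

$$D=\dim\operatorname{span}\{\varphi(x):x\in\mathcal X\}\le\min\{K,\ d(d+1)/2\}.$$

An **$\varepsilon$-profile** is a list of estimates with $|\hat v_x-v_x|\le\varepsilon v_x$ for every $x\in\mathcal X$.

For **best-arm identification**, let $\mathcal Z\subset\operatorname{span}\mathcal X$ be a finite set of decisions. The target is the unique maximizer $z^\star$ of $z^\top\theta$. The other decisions have gaps $\Delta_z=(z^\star-z)^\top\theta\in[\Delta,1]$, where $\Delta>0$ is unknown. For a distribution $\lambda$ on $\mathcal X$, define

$$A_v(\lambda)=\sum_x\lambda_x\frac{xx^\top}{v_x},\qquad
\psi^\star=\inf_\lambda\max_{z\ne z^\star}\frac{\|z^\star-z\|^2_{A_v(\lambda)^{-1}}}{\Delta_z^2}.$$

The infimum is over designs invertible on $\operatorname{span}\mathcal X$. The quantity $\psi^\star$ is the known-variance benchmark: order $\psi^\star\log(1/\delta)$ observations are necessary even if $\Sigma$ is supplied (Fiez et al., 2019; Weltz et al., 2023).

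For **covariance estimation**, the learner may choose any matrix $X$ with $d$ rows and at most $m$ columns. It observes $X^\top\xi$ for a fresh $\xi\sim\mathcal N(0,\Sigma)$. Here $\kappa$ is a given upper bound on the condition number of $\Sigma\succ0$, which is the variance ratio over unit directions.

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

## 4 Relative accuracy from sampled arms

### 4.1 An obstruction for fixed designs

**Proposition 1 (Adaptivity is necessary).** *For every $K$ there are $K$ arms in $\mathbb R^2$ with the following property. A procedure whose queries do not depend on the responses needs more than $K/2$ observations to return a $1/3$-profile with probability $0.9$ for every $\Sigma$.*

**Proof.** Given in Appendix A.1.

### 4.2 Least squares with replicated weights

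Fix a distribution $p$ on $\mathcal X$ and draw $x_1,\dots,x_n$ independently from it. Take 13 responses for each draw. Let $s_i$ be the unbiased sample variance of the first eleven, and let $t_i$ be half the squared difference of the last two. Given the arms, these statistics are independent, with

$$s_i\sim v_{x_i}\chi^2_{10}/10,\qquad t_i\sim v_{x_i}\chi^2_1 .$$

Write $\varphi_i=\varphi(x_i)$ and $M=\sum_i\varphi_i\varphi_i^\top/s_i^2$. If $\varphi(x)$ lies in the range of $M$, set

$$\tilde v_x=\varphi(x)^\top M^{+}\sum_i\frac{\varphi_it_i}{s_i^2},\qquad h_x=\varphi(x)^\top M^{+}\varphi(x).\tag{1}$$

Otherwise set $h_x=\infty$.

Each weight uses a constant number of responses, so some weights will be far from correct. The observable quantity $h_x$ nevertheless controls the error.

**Proposition 2 (An observable error scale).** *Condition on $x_1,\dots,x_n$. For every arm with $\varphi(x)\in\operatorname{span}\{\varphi_i\}$,*

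$$\mathbb E\left[\frac{(\tilde v_x-v_x)^2}{h_x}\right]\le25 .$$

**Proof.** Given in Appendix A.2.

For most arms, this scale is small relative to the arm's own variance.

**Proposition 3 (Relative precision on most arms).** *If $x\sim p$ is independent of the sample, then for $0<\eta\le1$,*

$$\Pr\left(h_x>\eta v_x^2\right)\le\frac{4D}{n\eta}.$$

**Proof.** Given in Appendix A.3.

Both proofs work with the vectors $\varphi(x)/v_x$. The learner does not know these vectors, but the bounds depend on them only through their dimension.

## 5 A reweighted design procedure

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and put

$$n=\lceil230400\,D/\varepsilon^2\rceil,\qquad T=\lceil20\log(2K/\delta)\rceil .$$

Start with counters $u(x)=0$ and repeat the following steps $T$ times, using fresh observations.

1. Compute (1) with $p(x)$ proportional to $2^{u(x)}$.
2. For each arm, *report* $\tilde v_x$ if $h_x<\infty$ and $40\sqrt{h_x}\le\varepsilon\tilde v_x$.
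3. Mark every other arm *unresolved* and increase its counter by one.

The output $\hat v_x$ is a median of the values reported for $x$, or $1$ if there are none. Arms are never removed, since an individual report can be wrong.

**From variances to decisions.** Run this procedure with accuracy $1/3$ and failure probability $\delta/2$, and put $\bar v_x=3\hat v_x/2$. Start from $\mathcal Z_1=\mathcal Z$. In round $\ell$, choose a design $\lambda$ that minimizes

$$\rho_\ell=\max_{z,z'\in\mathcal Z_\ell}\|z-z'\|^2_{A_{\bar v}(\lambda)^{-1}}$$

to within a factor of two. By Carathéodory's theorem we may take it to have at most $D+1$ atoms. Query each arm $\lceil N_\ell\lambda_x\rceil$ times, where

$$N_\ell=2\cdot4^{\ell+1}\rho_\ell\log(8\ell^2|\mathcal Z|/\delta).$$

Compute the least-squares estimate $\hat\theta_\ell$ from this round's responses with weights $1/\bar v_x$. Remove $z$ if $(z'-z)^\top\hat\theta_\ell>2^{-\ell-1}$ for some $z'\in\mathcal Z_\ell$. Stop when one decision remains.

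## 6 Guarantees

**Theorem 1 (Variance estimation at any ratio).** *The procedure uses $13nT=O(D\varepsilon^{-2}\log(K/\delta))$ observations and returns an $\varepsilon$-profile with probability at least $1-\delta$. It uses $T$ batches and a number of arithmetic operations polynomial in $K$, $d$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** Given in Appendix A.4.

The proof uses only that $v_x$ is linear in known features spanning $D$ dimensions. It therefore also covers arbitrary means and other linear variance models.

**Theorem 2 (Best-arm identification).** *Let $\ell_\star=\lfloor\log_2(1/\Delta)\rfloor+1$. With probability at least $1-\delta$, the decision procedure returns $z^\star$ after at most*

$$C D\log\frac K\delta+\ell_\star\left(512\,\psi^\star\log\frac{8\ell_\star^2|\mathcal Z|}{\delta}+D+1\right)$$

*observations.*

**Proof.** Given in Appendix A.5.

Up to a constant, the second term is the usual elimination budget with known variances. The next theorem shows that the first term has the right dependence on $d$ and $K$. Part (a) applies to every identification procedure, including those that never estimate $\Sigma$.

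**Theorem 3 (The additive cost is necessary).** *There is an absolute constant $d_0$ such that the following hold for $d\ge d_0$ and $K\ge d^3$.*

*(a) There are a set of at most $K$ arms, a set of at most $d$ decisions, and a family of parameters $(\theta,\Sigma)$ with $\psi^\star\le2d$, $\Delta=1/2$ and $\kappa\le K$, with this property. Any procedure that returns $z^\star$ within $n$ observations with probability $0.9$ throughout the family has*

$$n\ge c\,d^2\log K .$$

*(b) Let $\varepsilon\le1/4$ and $\delta\le0.1$. If a procedure returns an $\varepsilon$-profile from $n$ observations with probability $1-\delta$ on every instance with at most $K$ arms, then*

$$n\ge c\,d^2\left(\log K+\varepsilon^{-2}\log(1/\delta)\right).$$

**Proof.** Given in Appendix A.6.

The last result concerns accuracy in all directions at once.

**Theorem 4 (Relative covariance estimation).** *There are absolute constants $d_0$ and $\kappa_0$ such that the following holds for $d\ge d_0$, $\kappa\ge\kappa_0$, $1\le m\le d/8$ and $0<\varepsilon\le1/2$. The smallest number of adaptive observations that guarantees*

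$$\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I\|\le\varepsilon$$

*with probability $0.9$, for every $\Sigma$ of condition number at most $\kappa$, is*

$$\Theta\!\left(\frac{d^3}{m^2}\left(\log\kappa+\frac1{\varepsilon^2}\right)\right).$$

*For the Frobenius norm, the same holds with $d/\varepsilon^2$ in place of $1/\varepsilon^2$. Polynomial-time procedures attain both rates.*

**Proof.** Given in Appendix A.7.

## 7 Budget comparisons

Table 1 lists the cost of learning the variances in best-arm identification. Since $D\le\min\{K,d^2\}$, our bound is never of larger order than either earlier one.

**Table 1.** Observations added to the known-variance budget, up to constants.

| Method or bound | Additive cost |
|---|---|
| Separate estimate for each arm | $K\log(K/\delta)$ |
| Weltz et al. (2023) | $\kappa^2d^2\log(K/\delta)$ |
| Theorem 2 | $\min\{K,d^2\}\log(K/\delta)$ |
| Worst-case lower bound for $K\ge d^3$ | $d^2\log K$ |

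On the family in Theorem 3(a), a learner given $\Sigma$ can query $O(d)$ unit-variance arms $O(\log d)$ times each and succeed with probability $0.9$. Without $\Sigma$, Theorems 2 and 3 show that the cost is $\Theta(d^2\log K)$.

For variance estimation, Theorems 1 and 3(b) match when $\varepsilon$ is constant, and also when $\delta\le1/K$. They are consistent with Theorem 4. A net of the sphere at resolution of order $\kappa^{-1/2}$ has $\log K$ of order $d\log\kappa$, which turns $d^2\log K$ into $d^3\log\kappa$.

## 8 Discussion and limitations

For a finite arm set, the noise levels can be learned at a cost that does not grow with their spread. When all directions must be learned, each doubling of the condition number costs order $d^3/m^2$ further samples in the minimax rate. This cost comes from compression, since the sample covariance of full observations has a relative error whose law does not depend on $\Sigma$.

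The bounds do not match in every regime. We have not shown that the product $\varepsilon^{-2}\log K$ in Theorem 1 is always necessary, or that identification must pay $D\log(1/\delta)$. Theorem 3 leaves out $K<d^3$, and Theorem 4 leaves out $m>d/8$.

The constants are large and have not been optimized. The analysis uses inverse moments of a chi-square variable, so it does not cover discrete noise, for which a sample variance can vanish. Running times count arithmetic operations and do not address numerical stability.

## Impact statement

This paper is theoretical. Applying its procedures would require checking the Gaussian noise assumption and the variance model.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Use the arms $(1,i)$ for $i=1,\dots,K$, with $\theta=0$. If there are at most $K/2$ queries, some arm $i^\star$ is omitted with probability at least $1/2$. Consider the two quadratic forms

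$$\Lambda(x_2-i^\star x_1)^2+bx_1^2,\qquad b\in\{1,3\}.$$

At every other arm, the ratio of the two variances tends to one as $\Lambda\to\infty$. The two transcript laws therefore have total variation distance at most $1/2+o(1)$. The acceptable estimates at $i^\star$ form the disjoint intervals $[2/3,4/3]$ and $[2,4]$. Success with probability $0.9$ under both laws would require distance at least $0.8$. ∎

### A.2 Proof of Proposition 2

Work in $\operatorname{span}\{\varphi_i\}$, where $M$ is invertible. Put $a_i=\varphi_i/v_{x_i}$ and $w_i=(v_{x_i}/s_i)^2$, so that $M=\sum_iw_ia_ia_i^\top$. The $w_i$ are independent copies of $w=(10/Y)^2$ with $Y\sim\chi^2_{10}$. Since $\mathbb EY^{-2}=1/48$ and $\mathbb EY^{-4}=1/384$,

$$\mathbb Ew^2/\mathbb Ew=25/2 .$$

Write $h=h_x$ and $b_i=a_i^\top M^{-1}\varphi(x)$. Then $h=\sum_iw_ib_i^2$, and $h>0$ because $\varphi(x)\neq0$. Given the weights, $\tilde v_x=\sum_iw_ib_i\,t_i/v_{x_i}$. It is unbiased because $v_x$ is linear in $\varphi(x)$, and its variance is $2\sum_iw_i^2b_i^2$. With $f_i=b_i^2/h$ we obtain

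$$\mathbb E\frac{(\tilde v_x-v_x)^2}{h}=2\sum_i\mathbb E[w_i^2f_i],\qquad\sum_iw_if_i=1 .$$

Let $l_i=a_i^\top M^{-1}a_i$. Differentiating the inverse gives $\partial b_i/\partial w_i=-l_ib_i$ and $\partial h/\partial w_i=-b_i^2$. Hence

$$\frac{\partial f_i}{\partial w_i}=\frac{b_i^2(b_i^2-2l_ih)}{h^2}\le0,$$

since $b_i^2\le l_ih$ by Cauchy–Schwarz.

Fix the other weights. Under the size-biased law of $w_i$, the increasing function $w_i$ and the nonincreasing function $f_i$ have nonpositive covariance. Thus

$$\mathbb E[w_i^2f_i]\le\frac{\mathbb Ew^2}{\mathbb Ew}\,\mathbb E[w_if_i].$$

Summing over $i$ proves the claim. ∎

### A.3 Proof of Proposition 3

Keep the notation above. Put $a_0=\varphi(x)/v_x$, and let $w_0$ be an independent copy of $w$. The vectors $\sqrt{w_i}\,a_i$, $0\le i\le n$, are independent and identically distributed. Their leverage scores

$$\pi_i=w_ia_i^\top(M+w_0a_0a_0^\top)^+a_i$$

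sum to the rank of the matrix, which is at most $D$. By symmetry, $\mathbb E\pi_0\le D/(n+1)$.

Let $H=h_x/v_x^2$. If $H<\infty$, the Sherman–Morrison formula gives $\pi_0=w_0H/(1+w_0H)$. If $H=\infty$, then $\pi_0=1$. In either case $\pi_0\ge\eta/2$ on the event $\{H>\eta,\ w_0\ge1\}$.

The weight $w_0$ is independent of $H$, and $\Pr(w_0\ge1)=\Pr(\chi^2_{10}\le10)>1/2$. Therefore $(\eta/4)\Pr(H>\eta)\le D/n$. ∎

### A.4 Proof of Theorem 1

Condition on the past at the start of a round. Say that an arm is *missed* if $h_x<\infty$ and $|\tilde v_x-v_x|>20\sqrt{h_x}$. By Proposition 2 and Markov's inequality, each arm is missed with probability at most $1/16$.

A reported arm that is not missed satisfies $|\tilde v_x-v_x|\le\varepsilon\tilde v_x/2$. This implies $\tilde v_x\le2v_x$, and hence $|\tilde v_x-v_x|\le\varepsilon v_x$. So each arm receives an inaccurate report with probability at most $1/16$.

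Suppose an arm is not missed and $h_x\le\varepsilon^2v_x^2/3600$. Then $\tilde v_x\ge2v_x/3$ and $40\sqrt{h_x}\le2\varepsilon v_x/3$, so the arm is reported. By Proposition 3, the expected $p$-mass of unresolved arms is at most

$$\frac1{16}+\frac{14400D}{n\varepsilon^2}\le\frac18 .$$

Each round multiplies $\sum_x2^{u(x)}$ by one plus that mass. After $T$ rounds,

$$\mathbb E\sum_x2^{u(x)}\le K(9/8)^T.$$

If $e(x)$ counts the inaccurate reports for $x$, successive conditioning likewise gives $\mathbb E\sum_x2^{e(x)}\le K(17/16)^T$. The probability that some $u(x)$ or $e(x)$ reaches $T/4$ is therefore at most

$$2K\left(\tfrac98\,2^{-1/4}\right)^T\le2K\exp(-T/20)\le\delta .$$

Outside this event, every arm has more than $T/2$ accurate reports. Its median then lies in $[(1-\varepsilon)v_x,(1+\varepsilon)v_x]$. Each round requires one pseudoinverse and $K$ evaluations of (1), which gives the operation count. ∎

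### A.5 Proof of Theorem 2

With probability at least $1-\delta/2$ we have $v_x\le\bar v_x\le2v_x$ for all arms. Condition on such an output of the first stage.

Given the past, $\hat\theta_\ell-\theta$ is centered Gaussian on $\operatorname{span}\mathcal X$. Since $v_x\le\bar v_x$, its covariance is at most $A_{\bar v}(\lambda)^{-1}/N_\ell$. As long as $z^\star\in\mathcal Z_\ell$, each $z\in\mathcal Z_\ell$ therefore satisfies

$$|(z^\star-z)^\top(\hat\theta_\ell-\theta)|\le2^{-\ell-1}$$

except with probability $\delta/(4\ell^2|\mathcal Z|)$. These probabilities sum to less than $\delta/2$.

When all the inequalities hold, $z^\star$ is never removed, and round $\ell$ removes every decision with $\Delta_z>2^{-\ell}$. The procedure thus stops by round $\ell_\star$, and all gaps in $\mathcal Z_\ell$ are at most $2^{1-\ell}$.

The approximate minimization costs a factor of two, and $A_{\bar v}\succeq A_v/2$ costs another. The triangle inequality through $z^\star$ costs a factor of four. Consequently

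$$\rho_\ell\le16\cdot4^{1-\ell}\psi^\star,\qquad N_\ell\le512\,\psi^\star\log(8\ell^2|\mathcal Z|/\delta).$$

Rounding adds at most $D+1$ observations per round. ∎

### A.6 Proof of Theorem 3

**Construction.** Choose a prime $q$ with $d/8<q^2\le d/2$. By increasing $d_0$ we may assume that $q$ exceeds any required constant. Put $J=\lfloor d/4\rfloor$ and $N=q^4$.

For each of the $N$ polynomials of degree at most three over $\mathbb F_q$, divide the indicator vector of its graph by $\sqrt q$. This gives unit vectors $c_1,\dots,c_N\in\mathbb R^{q^2}$. Two distinct graphs share at most three points, so the pairwise inner products lie in $[0,3/q]$.

Let $L=\lfloor\log(K/2J)/\log N\rfloor$. Since $K\ge d^3$, we have $L\ge1$ and $L\log N\ge\frac13\log K$. It follows that

$$JLq^2\log q\ge c\,d^2\log K .\tag{2}$$

For a word $a\in[N]^L$ define $w(a)=\sum_{k=1}^Lq^{-k}c_{a_k}$. If $a$ and $b$ first differ at position $k$, then

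$$w(a)-w(b)=q^{-k}(c_{a_k}-c_{b_k}+e),\qquad\|e\|\le\sqrt2/(q-1).$$

Since $\|c_{a_k}-c_{b_k}\|^2\in[2-6/q,\,2]$, this yields

$$\left|\frac{\|w(a)-w(b)\|^2}{2q^{-2k}}-1\right|\le\frac6q .\tag{3}$$

The arms are

$$x_{j,a,s}=(e_j,\ se_j,\ sw(a))\in\mathbb R^J\times\mathbb R^J\times\mathbb R^{q^2},\qquad j\in[J],\ a\in[N]^L,\ s=\pm1,$$

padded with zeros to dimension $d$. There are $2JN^L\le K$ of them. We call the arms with index $j$ *group* $j$.

For hidden words $g_1,\dots,g_J$, let $G$ have columns $w(g_j)$. Put $n_0=JLq^{5/2}$ and $\Lambda=25n_0q^{2L}$. Let $\Sigma$ represent the quadratic form

$$(u,u',u'')\mapsto\|u\|^2+\Lambda\|u''-Gu'\|^2 .$$

The variance of $x_{j,a,s}$ is $1+\Lambda\|w(a)-w(g_j)\|^2$. It equals one if $a=g_j$, and we say that such a query *opens* group $j$. By (3), all other variances lie between $25n_0$ and $1+3\Lambda/q^2$. The latter is at most $K$ for large $q$, so $\kappa\le K$.

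By (2), the bound $n\ge c\,d^2\log K$ is immediate when $n>n_0$.

**Opening many groups is expensive.** Fix $\theta$ and draw the hidden words independently and uniformly. Let $E$ be the event that at least $J/2$ groups are opened within $n\le n_0$ queries. We claim that

$$\Pr(E)\ge0.4\quad\Longrightarrow\quad n\ge c\,d^2\log K .\tag{4}$$

Let $P$ be the joint law of the words and the transcript. Define a reference law $P'$ by changing the response variance to $1+2\Lambda q^{-2k}$ whenever $a$ and $g_j$ first differ at position $k$. For a variance ratio $\rho\ge1/2$, the Gaussian divergence is $(\rho-1-\log\rho)/2\le(\rho-1)^2/2$. The chain rule and (3) give

$$\operatorname{KL}(P\|P')\le18n/q^2 .$$

Under $P'$, a response can be simulated by asking whether $g_{j,k}=a_k$ for $k=1,2,\dots$, stopping at the first negative answer. There are at most $n$ negative answers in total. The answers have the same law if we give each of the $JL$ symbols an independent uniform rank $R_{j,k}\in[N]$ and accept the $R_{j,k}$-th distinct value proposed for it.

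On $E$, at least $JL/2$ symbols have been accepted, and their values of $R_{j,k}-1$ sum to at most $n$. Hence at least $JL/4$ symbols have rank at most $1+4n/(JL)\le5q^{5/2}$. A union bound over sets of symbols gives

$$P'(E)\le2^{JL}(5q^{-3/2})^{JL/4}\le q^{-JL/4}.$$

Data processing gives $\operatorname{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$. If $P(E)\ge0.4$, then

$$18n/q^2\ge0.1\,JL\log q-\log2 .$$

Together with (2), this proves (4).

**Part (a).** Take the decisions $0$ and $(e_j,0,0)$ for $j\in[J]$. Let $\theta^0$ equal $-1/2$ on the first $J$ coordinates and zero elsewhere. Obtain $\theta^j$ by changing coordinate $j$ to $+1/2$. The family consists of these means and all choices of hidden words. The best decision is $0$ under $\theta^0$ and $(e_j,0,0)$ under $\theta^j$. All gaps lie in $[1/2,1]$.

The uniform design on the $2J$ unit-variance arms has a block-diagonal information matrix with first block $I/J$. Mixing in a vanishing amount of the uniform design on $\mathcal X$ shows that $\psi^\star\le8J\le2d$.

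Fix the words and a group $j$, and assume $n\le n_0$. Stop the transcript after $n$ responses, or just before group $j$ is opened. Each recorded response contributes at most $1/(50n_0)$ to the divergence between $\theta^0$ and $\theta^j$. By Pinsker's inequality, the stopped transcripts have total variation distance at most $0.1$.

Consider the event of returning $0$ within $n$ observations without opening group $j$. Its probability is at most $0.1$ under $\theta^j$, and hence at most $0.2$ under $\theta^0$. So under $\theta^0$ each group is opened with probability at least $0.7$. The expected fraction of opened groups is at most $\Pr(E)+(1-\Pr(E))/2$, which gives $\Pr(E)\ge0.4$. Now apply (4).

**Part (b).** In the same construction, a $1/4$-profile identifies the unit-variance arms. A further $J$ queries then open every group. By (2) and (4), $n+J\ge c\,d^2\log K$, and the term $J$ is absorbed by reducing $c$.

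For the other term, use the $\binom d2$ arms $e_i+e_j$ with $i<j$, and take $\theta=0$. Compare $\Sigma=I$ with $I+3\varepsilon(e_ie_j^\top+e_je_i^\top)$. Only one variance changes, from $2$ to $2(1+3\varepsilon)$, and the two sets of acceptable estimates are disjoint. Each query of that arm contributes divergence at most $9\varepsilon^2/4$.

By data processing, the total divergence is at least $\operatorname{kl}(1-\delta,\delta)\ge c\log(1/\delta)$. Under $\Sigma=I$, every arm is therefore queried at least $c\,\varepsilon^{-2}\log(1/\delta)$ times in expectation. Sum over the arms, and average the two lower bounds. ∎

### A.7 Proof of Theorem 4

#### Upper bound

We first construct an additive estimator of a covariance $B$. If $m\ge2$, split the coordinates into $O(d/m)$ blocks of size at most $m/2$. For each unordered pair of blocks $I,J$, including $I=J$, estimate $B_{IJ}$ by its empirical second moment over $n_1$ fresh observations. If $m=1$, use singleton blocks and average $(y_+^2-y_-^2)/4$, where $y_\pm$ are responses to $e_i\pm e_j$. Either way, we obtain a symmetric $\hat B$ from $O(n_1d^2/m^2)$ observations.

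For a unit vector $a$, the error $a^\top(\hat B-B)a$ is a sum of independent centered variables with subexponential norms $O(\|B\|\,\|a_I\|\,\|a_J\|/n_1)$. The squares of these norms sum to $O(\|B\|^2/n_1)$, and the largest norm is $O(\|B\|/n_1)$. Bernstein's inequality and a $1/4$-net of the sphere (Vershynin, 2018) give

$$\Pr\left(\|\hat B-B\|>t\|B\|\right)\le2\cdot9^d\exp(-cn_1t^2),\qquad0<t\le1 .\tag{5}$$

Maintain an invertible matrix $A$, initially $I$. Projections of $A^\top\xi$ are available, and this vector has covariance $B=A^\top\Sigma A$. Put $\gamma=1/12$. In each round, use $n_1=Cd$ to obtain $\|\hat B-B\|\le\gamma\|B\|/8$ with probability at least $95/96$. Let $\hat B_+$ be the positive part of $\hat B$ and set

$$M=\hat B_++\gamma\|\hat B_+\|I,$$

with $M=I$ if $\hat B_+=0$. Replace $A$ by $AM^{-1/2}$.

When the estimate is accurate, $\|\hat B_+-B\|\le\gamma\|B\|/4$. Then $M$ lies between $\frac12$ and $\frac32$ times $B+\gamma\|B\|I$, and the new condition number is at most $3(1+\gamma\operatorname{cond}B)$. In all cases $\operatorname{cond}M\le24$, so it is at most $24\operatorname{cond}B$. Its conditional expectation is therefore at most $3+\frac12\operatorname{cond}B$.

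After $\lceil\log_2\kappa\rceil$ rounds, $\mathbb E\operatorname{cond}B\le7$. Thus $\operatorname{cond}B\le140$ with probability at least $0.95$. Apply (5) once more with $t=\varepsilon/140$ and $n_1=Cd/\varepsilon^2$, and return $\hat\Sigma=A^{-\top}\hat BA^{-1}$. This proves the operator-norm bound. Replacing $\varepsilon$ by $\varepsilon/\sqrt d$ proves the Frobenius bound.

#### Lower bound

**The prior.** Let $r=\lfloor d/2\rfloor$, so that $r-m-1\ge r/2$ for large $d$. We work in dimension $2r$. If $d$ is odd, append an independent unit-variance coordinate, which the learner can simulate.

For $0<\tau\le1$ and $G\in\mathbb R^{r\times r}$, let $\Sigma_G$ represent

$$(u,w)\mapsto\tau^2\|u\|^2+\|Gu-w\|^2 .$$

If $\|G\|\le3$, its eigenvalues lie in $[\tau^2/11,\,11]$. We only use $\tau^2\ge121/\kappa$, so these covariances are admissible. Give $G$ independent $\mathcal N(0,1/r)$ entries. Then $\Pr(\|G\|>3)\le e^{-r/2}\le0.1$.

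Given $\hat\Sigma$, let $\hat Gu$ minimize its quadratic form over $w$ with $u$ fixed. Set $\hat G=0$ if $\hat\Sigma$ is not positive definite. In the coordinates $(\tau u,\,Gu-w)$, the estimate has matrix $I+E$, where $E$ is orthogonally similar to the relative error in the theorem. When $\|E\|\le1/2$, minimizing over the second block gives

$$G-\hat G=-\tau(I+E_{22})^{-1}E_{21}.$$

A successful procedure therefore satisfies

$$\Pr\left(\|G-\hat G\|\le2\varepsilon\tau\right)\ge0.8 .\tag{6}$$

Under the Frobenius guarantee, (6) holds in the Frobenius norm.

**Posterior information.** We may assume that each query has full column rank $k\le m$. Write it as $X=\binom UW$ with $U,W\in\mathbb R^{r\times k}$. The response has covariance

$$\Gamma=R^\top R+\tau^2U^\top U\succ0,\qquad R=GU-W .$$

Let $\mathbb E_t$ denote expectation given the learner's randomness and the first $t$ responses. Let $p_t$ be the posterior density of $G$, and define

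$$S_t=\nabla_G\log p_t(G),\qquad H_t=r^2I+\mathbb E_t[S_t^\top S_t].$$

Then $H_0=2r^2I$ and $H_t\succeq r^2I$. The entries of $\Sigma_G$ and $\Sigma_G^{-1}$ are polynomials in $G$. Each likelihood and its logarithmic gradient are therefore smooth, with at most polynomial growth. The Gaussian prior then justifies the integration by parts below.

**A Hardy inequality.** Let $U$ and $W$ be determined by time $t$, with $U$ of full column rank $k\le r-2$. We claim that

$$\mathbb E_t\operatorname{tr}\!\left[(R^\top R)^{-1}U^\top H_t^{-1}U\right]\le\frac k{(r-k-1)^2}.\tag{7}$$

The left side is unchanged when $U$ and $W$ are multiplied on the right by the same invertible matrix. We may therefore assume $U^\top H_t^{-1}U=I$. Put $F=H_t^{-1}U$, so that $F^\top U=F^\top H_tF=I$. For $\zeta>0$, let

$$N=(R^\top R+\zeta I)^{-1},\qquad V(G)=RNF^\top .$$

Because $F^\top U=I$, the divergence of $V$ in $G$ equals the divergence of $RN$ in $R$. The differential of $RN$ is

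$$(\mathrm dR)N-RNR^\top(\mathrm dR)N-RN(\mathrm dR)^\top RN .$$

Taking the traces of these three linear maps and using $0\preceq NR^\top R\preceq I_k$ gives

$$\operatorname{div}V=r\operatorname{tr}N-\operatorname{tr}(NR^\top R)\operatorname{tr}N-\operatorname{tr}(NR^\top RN)\ge(r-k-1)\operatorname{tr}N .$$

We also have $\|RN\|_F^2\le\operatorname{tr}N$ and $\mathbb E_t\|S_tF\|_F^2\le\operatorname{tr}(F^\top H_tF)=k$. Integration by parts and Cauchy–Schwarz now yield

$$(r-k-1)\,\mathbb E_t\operatorname{tr}N\le-\mathbb E_t\langle RN,\,S_tF\rangle\le\sqrt{k\,\mathbb E_t\operatorname{tr}N}.$$

Rearrange and let $\zeta\downarrow0$ to obtain (7).

Since $\Gamma\succeq R^\top R$, inequality (7) also holds with $\Gamma^{-1}$ in place of $(R^\top R)^{-1}$. That version extends to every query, by approximating $U$ with full-rank matrices and applying Fatou's lemma.

**Growth per observation.** Write the next response as $\Gamma^{1/2}z$, where $z\sim\mathcal N(0,I_k)$ given $G$ and the past. Differentiating its log likelihood gives

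$$S_{t+1}-S_t=R\,\Gamma^{-1/2}(zz^\top-I)\,\Gamma^{-1/2}U^\top .$$

This increment has mean zero given $G$ and the past. Using $R^\top R\preceq\Gamma$ and $\mathbb E(zz^\top-I)^2=(k+1)I$, we get

$$\mathbb E_tH_{t+1}\preceq H_t+(k+1)\,\mathbb E_t[U\Gamma^{-1}U^\top].$$

By concavity of $\log\det$ and (7),

$$\mathbb E_t\log\det H_{t+1}\le\log\det H_t+\frac{k(k+1)}{(r-k-1)^2}.$$

Also $\operatorname{tr}(U\Gamma^{-1}U^\top)\le k/\tau^2$, since $\tau^2U^\top U\preceq\Gamma$. Summing over $n$ observations gives

$$\mathbb E\log\det\frac{H_n}{r^2}\le r\log2+\frac{8nm^2}{r^2},\qquad\mathbb E\operatorname{tr}H_n\le2r^3+\frac{2nm^2}{\tau^2}.\tag{8}$$

**Information required for success.** By (6) and Markov's inequality, with probability at least $0.6$ the posterior probability of the event in (6) is at least $1/2$. Consider such a transcript. Let $u_1,\dots,u_r$ be orthonormal eigenvectors of $H_n$, with eigenvalues $\lambda_i$. Applying (7) with $U=u_i$ and $W=\hat Gu_i$ gives

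$$\lambda_i\ge\frac{r^2}4\,\mathbb E_n\|(G-\hat G)u_i\|^{-2}\ge\frac{r^2}{32\,\varepsilon^2\tau^2}.\tag{9}$$

First take $\tau^2=121/\kappa$. Since $\varepsilon\le1/2$ and $H_n\succeq r^2I$ on every transcript, (8) and (9) imply

$$0.6\,r\log(\kappa/968)\le r\log2+8nm^2/r^2 .$$

For $\kappa\ge\kappa_0$, this gives

$$n\ge c\,\frac{r^3}{m^2}\log\kappa .\tag{10}$$

Next take $\tau=1$. The trace bound in (8), together with (9), gives

$$\frac{0.6\,r^3}{32\,\varepsilon^2}\le2r^3+2nm^2 .$$

By (10), $r^3\le Cnm^2$. Hence $n\ge c\,r^3/(m^2\varepsilon^2)$, which with (10) proves the operator-norm bound.

The Frobenius guarantee implies the operator-norm guarantee, so (10) still holds in that case. By Cauchy–Schwarz,

$$\sum_i\|(G-\hat G)u_i\|^{-2}\ge r^2/\|G-\hat G\|_F^2 .$$

Summing the first inequality in (9) with $\tau=1$ gives $\operatorname{tr}H_n\ge r^4/(32\varepsilon^2)$ with probability at least $0.6$. The same trace argument yields $n\ge c\,r^4/(m^2\varepsilon^2)$. ∎
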